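# Scalarization of semivectorial bilevel programs without artificial local minimizers

Claude

*Autonomous unpublished manuscript*

### A nonsmooth constant rank theorem

We consider an optimistic semivectorial bilevel programming problem with convex lower level. Treating the scalarization weights as upper level variables may create artificial local minimizers. We ask which lower level problems exclude this for *every* continuous upper level objective. We assume compactness and continuity properties, a Kadec–Klee-type condition which is void in finite dimensions, and a connected upper level feasible set. No differentiability is required.

It is necessary that the sets of weights generating the properly efficient points all have the same dimension. Otherwise, for some Lipschitz objective, a point which is not locally optimal becomes so for almost all of its weights. If all scalarized lower level problems are uniquely solvable, constant dimension is also sufficient at the properly efficient points. Without unique solvability, we obtain characterizations covering all feasible points for bicriterial lower levels, for linear ones, and whenever one properly efficient point has a unique weight. Convex monotone functions of the lower level objectives are treated for problems without upper level variable whose solutions for positive weights are unique. An example from sparse optimal control is analyzed.

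**Keywords:** Bilevel programming, Constant rank, Local minimizers, Multiobjective optimization, Optimal control

**MSC:** 49J53, 52A20, 90C29, 90C31

## 1 Introduction

In a semivectorial bilevel programming problem, the follower has several objectives and answers the leader's decision $x$ with a weakly efficient point $y$, see [Bonnel and Morgan, 2006]. If the follower's problem is convex, these points are the minimizers of weighted sums of the objectives. Handing the weight vector $z$ to the leader thus yields a scalar bilevel program with the same global solutions.

Local solutions behave differently. It was shown in [Dempe and Mehlitz, 2018], in correction of earlier statements, that the surrogate may have local minimizers $(x,y,z)$ for which $(x,y)$ is not locally optimal. We call them *artificial*. Under a closedness assumption, that paper recovers local optimality of $(x,y)$ by testing every element of the set $\Theta(x,y)$ of weights which generate $y$. Hence there is no difficulty when weights are unique. This leaves open how far one can go beyond unique weights: *for which followers is the surrogate free of artificial local minimizers, whatever the leader's objective is?*

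A topological reformulation of the question is known. Inner semicontinuity of $\Theta$ is sufficient, see [Benko and Mehlitz, 2021]. More generally, a parametrization preserves local minimizers for all objectives exactly if it is open, see [Levin et al., 2025]. These criteria do not tell which multiobjective problems satisfy them. Rank conditions have appeared as sufficient conditions for smooth data. For unconstrained, strongly convex $C^2$ problems with $k$ objectives, rank $k-1$ of the Jacobian on the Pareto set makes the map from weights to solutions a diffeomorphism, see [Hamada et al., 2020]. For the Karush–Kuhn–Tucker reformulation of scalar bilevel programs, a constant rank condition reduces the set of multipliers to be tested, see [Dempe and Dutta, 2012].

In this note, we show that the answer is governed by the integer $\dim\Theta(x,y)$. Under Assumption 2.1, which allows nonsmooth objectives, parameter-dependent constraints, and infinite-dimensional spaces, and for a connected upper level feasible set, we prove the following.

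- If $\dim\Theta$ is not constant on the properly efficient points, then some objective makes almost all weights of some point artificial local minimizers (Theorem 3.3).
- If a single properly efficient point has a unique weight, then artificial local minimizers are excluded for all objectives if and only if *every* feasible point has a unique weight (Theorem 3.4).
- If all scalarized problems are uniquely solvable, constancy of $\dim\Theta$ on the properly efficient points is necessary and sufficient for excluding artificial local minimizers at these points (Theorem 3.6).

To the best of our knowledge, neither the necessity of a rank condition nor its sufficiency for nonsmooth data has been established before. The proofs rest on a theorem from [Asplund, 1963] and on Brouwer's degree. For a single convex body, continuity properties of faces were related to their dimensions in [Papadopoulou, 1977, Reiter and Stavrakas, 1977]. The affine fibers we encounter have a smooth counterpart in the gradient maps of constant rank studied in [Hartman and Nirenberg, 1959].

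Section 2 introduces the problem and the properties of interest. The results listed above are proved in Section 3. In Section 4, we study leaders who seek a compromise between the follower's objectives, as well as a sparse optimal control problem. Section 5 states what remains open.

**Notation** We write $\Delta^k$ for the standard simplex in $\mathbb R^k$ and $\Delta^k_+$ for its subset of vectors with positive entries. We set $H:=\{h\in\mathbb R^k\mid \sum_j h_j=0\}$ and $\operatorname{supp}z:=\{j\mid z_j\neq0\}$. The Euclidean norm is $|\cdot|$, and inequalities between vectors are understood componentwise. For a convex set $C$, $\operatorname{aff}C$, $\operatorname{ri}C$, and $\dim C$ denote its affine hull, relative interior, and dimension. A nonempty set $C\subset\Delta^k$ is called a *slice* if $C=\Delta^k\cap\operatorname{aff}C$.

Norm and weak convergence are denoted by $\to$ and $\rightharpoonup$. Local minimizers refer to the norm topology. A set-valued mapping $M$ with nonempty images is lower semicontinuous at $a$ if for all $a_l\to a$ and $b\in M(a)$ there are $b_l\in M(a_l)$ with $b_l\to b$.

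## 2 The problem and its weight mapping

For $x\in X_{\rm ad}$, let $\Psi_{\rm we}(x)$ be the set of weakly efficient points of

$$f(x,y)=(f_1(x,y),\dots,f_k(x,y))\to\text{“}\min_y\text{”},\qquad y\in\Gamma(x).$$

The following assumption is in force throughout.

**Assumption 2.1.** *The set $X_{\rm ad}$ is a nonempty, closed subset of a Banach space $\mathcal X$, $\mathcal Y$ is a reflexive Banach space, and $k\ge2$. The mapping $f\colon\mathcal X\times\mathcal Y\to\mathbb R^k$ is continuous, and each $f_j(x,\cdot)$ is convex for $x\in X_{\rm ad}$. The mapping $\Gamma\colon X_{\rm ad}\rightrightarrows\mathcal Y$ is lower semicontinuous with nonempty, convex images. Whenever $x_l\to x$ in $X_{\rm ad}$ and $y_l\in\Gamma(x_l)$, the following hold:*

*(A1) a subsequence of $\{y_l\}$ converges weakly to a point of $\Gamma(x)$,*

*(A2) $y_l\rightharpoonup y$ implies $f_j(x,y)\le\liminf_l f_j(x_l,y_l)$ for all $j$,*

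*(A3) $y_l\rightharpoonup y$ and $f(x_l,y_l)\to f(x,y)$ imply $y_l\to y$.*

Apart from (A3), these requirements follow from the hypotheses of the existence theory in [Dempe and Mehlitz, 2018, Section 4]. Condition (A3) holds if $\mathcal Y$ is finite-dimensional. It also holds if $\mathcal Y$ is a Hilbert space and one objective is $\frac12\|y\|^2$.

For $x\in X_{\rm ad}$ and $z\in\Delta^k$, let $\varphi(x,z)$ and $\Phi(x,z)$ be the minimal value and the set of minimizers of $z\cdot f(x,\cdot)$ on $\Gamma(x)$. Convexity gives $\Psi_{\rm we}(x)=\bigcup_{z\in\Delta^k}\Phi(x,z)$, see [Ehrgott, 2005, Section 3.1]. For a continuous function $F\colon\mathcal X\times\mathcal Y\to\mathbb R$, we compare

$$F(x,y)\to\min_{x,y},\qquad x\in X_{\rm ad},\quad y\in\Psi_{\rm we}(x)\tag{SVBPP}$$

with its surrogate

$$F(x,y)\to\min_{x,y,z},\qquad (x,z)\in X_{\rm ad}\times\Delta^k,\quad y\in\Phi(x,z).\tag{BPP}$$

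Let $E$ be the feasible set of (SVBPP). For $e=(x,y)\in E$, we set

$$\Theta(e):=\{z\in\Delta^k\mid y\in\Phi(x,z)\},\qquad E_+:=\{e\in E\mid\Theta(e)\cap\Delta^k_+\ne\varnothing\}.$$

The set $E_+$ consists of the pairs for which $y$ is properly efficient, see [Geoffrion, 1968]. For $e\in E_+$, we have $\operatorname{ri}\Theta(e)\subset\Delta^k_+$.

If $\mathcal Y=\mathbb R^m$, $f(x,\cdot)$ is differentiable, and $y$ is an interior point of $\Gamma(x)$, then $\Theta(x,y)$ is the slice given by $\sum_jz_j\nabla_yf_j(x,y)=0$. For $(x,y)\in E_+$, this yields

$$\dim\Theta(x,y)=k-1-\operatorname{rank}\nabla_yf(x,y).$$

Thus, constancy of $\dim\Theta$ is a constant rank condition which makes sense without derivatives.

**Lemma 2.2.**

*(i) The function $\varphi$ is continuous. The mappings $\Phi$ and $\Theta\colon E\rightrightarrows\Delta^k$ have closed graphs and nonempty, convex images.*

*(ii) If $(x_l,z_l)\to(x,z)$ with $z\in\Delta^k_+$ and $y_l\in\Phi(x_l,z_l)$, then a subsequence of $\{y_l\}$ converges in norm to a point of $\Phi(x,z)$.*

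*(iii) Each set $\Phi(x,z)$ contains a point $y'$ such that $(x,y')$ lies in the closure of $E_+$.*

*(iv) Let $y,y'\in\Phi(x,z)$, $t\in(0,1)$, and $y_t:=(1-t)y+ty'$. Every $w\in\Theta(x,y_t)$ with $\operatorname{supp}w\subset\operatorname{supp}z$ belongs to $\Theta(x,y)\cap\Theta(x,y')$.*

*Proof.* (i) Minimizers exist by (A1) and (A2), and convexity of the images is clear. Let $(x_l,z_l)\to(x,z)$ and $y_l\in\Phi(x_l,z_l)$. Along a subsequence, $y_l\rightharpoonup y\in\Gamma(x)$. Given $\hat y\in\Gamma(x)$, choose $\hat y_l\in\Gamma(x_l)$ with $\hat y_l\to\hat y$. Then

$$z\cdot f(x,y)\le\liminf_l z_l\cdot f(x_l,y_l)\le\limsup_l z_l\cdot f(x_l,y_l)\le\lim_l z_l\cdot f(x_l,\hat y_l)=z\cdot f(x,\hat y).$$

Hence $y\in\Phi(x,z)$, which shows closedness of the graphs. The choice $\hat y=y$ gives $\varphi(x_l,z_l)\to\varphi(x,z)$ along the subsequence. As the original sequence was arbitrary, $\varphi$ is continuous.

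(ii) In the above argument, $z_l\cdot(f(x_l,y_l)-f(x,y))\to0$. By (A2) and $z\in\Delta^k_+$, this forces $f(x_l,y_l)\to f(x,y)$, and (A3) applies.

(iii) Fix $c\in\Delta^k_+$ and choose $y_l\in\Phi(x,(1-\frac1l)z+\frac1lc)$. Along a subsequence, $y_l\rightharpoonup y'\in\Phi(x,z)$. Optimality of $y_l$ and $z\cdot f(x,y_l)\ge z\cdot f(x,y')$ give $c\cdot f(x,y_l)\le c\cdot f(x,y')$. Now (A2) yields $f(x,y_l)\to f(x,y')$, and (A3) yields $y_l\to y'$.

(iv) The function $z\cdot f(x,\cdot)$ is constant on $[y,y']$. Since all $f_j(x,\cdot)$ are convex, $f_j(x,y_t)=(1-t)f_j(x,y)+tf_j(x,y')$ holds for $j\in\operatorname{supp}z$. Therefore

$$\varphi(x,w)=(1-t)\,w\cdot f(x,y)+t\,w\cdot f(x,y').$$

Both inner products are at least $\varphi(x,w)$, so both equal $\varphi(x,w)$. □

The next two notions depend only on the lower level problem and $X_{\rm ad}$.

**Definition 2.3.** *A point $\bar e\in E$ is called*

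1. *safe if, for every continuous $F$ and every $z\in\Theta(\bar e)$, local optimality of $(\bar e,z)$ for (BPP) implies local optimality of $\bar e$ for (SVBPP),*
2. *deceptive if there are a Lipschitz function $F$ and a convex set $D$ with $\dim D<\dim\Theta(\bar e)$ such that $\bar e$ is no local minimizer of (SVBPP), while $(\bar e,z)$ is a local minimizer of (BPP) for all $z\in\Theta(\bar e)\setminus D$.*

A deceptive point is not safe. Indeed, for the corresponding $F$, testing a weight drawn uniformly from $\Theta(\bar e)$ gives the wrong answer with probability one.

The first part of the following lemma is known from [Benko and Mehlitz, 2021]. The second refines, in our setting, the necessity of openness shown in [Levin et al., 2025].

**Lemma 2.4.** *Let $\bar e\in E$.*

1. *If $\Theta$ is lower semicontinuous at $\bar e$, then $\bar e$ is safe. This applies whenever $\Theta(\bar e)$ is a singleton.*
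2. *If the function $\dim\Theta\colon E\to\mathbb Z$ is not lower semicontinuous at $\bar e$, then $\bar e$ is deceptive.*

*Proof.* 1. Suppose that $e_l\to\bar e$ in $E$ and $F(e_l)<F(\bar e)$. Every $z\in\Theta(\bar e)$ is a limit of points $z_l\in\Theta(e_l)$, so $(\bar e,z)$ is no local minimizer. The claim on singletons holds since $\Theta$ has a closed graph and $\Delta^k$ is compact.

2. Take $e_l\to\bar e$ in $E$ with $\dim\Theta(e_l)<\dim\Theta(\bar e)$. In particular, $e_l\ne\bar e$. By Blaschke's selection theorem, we may assume that $\Theta(e_l)$ converges to a compact, convex set $D$ in the Hausdorff metric. Affine independence persists under small perturbations, so $\dim D<\dim\Theta(\bar e)$.

By closedness of the graph and compactness of $\Delta^k$, there are radii $0<\rho_l\le\frac12\|e_l-\bar e\|$ such that

$$e\in E,\quad\|e-e_l\|<\rho_l,\quad w\in\Theta(e)\quad\Longrightarrow\quad\operatorname{dist}(w,\Theta(e_l))\le 1/l.\tag{1}$$

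Define the Lipschitz function

$$F(e):=\min\Bigl\{0,\ \inf_l\bigl(\|e-e_l\|-\rho_l\bigr)\Bigr\}.$$

Since $F(e_l)<0=F(\bar e)$, the point $\bar e$ is no local minimizer of (SVBPP).

Suppose that $(\bar e,z)$ with $z\in\Theta(\bar e)$ is no local minimizer of (BPP). Then there are feasible points $(e^i,z^i)\to(\bar e,z)$ and indices $l(i)$ with $\|e^i-e_{l(i)}\|<\rho_{l(i)}$. From $0<\|e_{l(i)}-\bar e\|\le2\|e^i-\bar e\|$ we get $l(i)\to\infty$. Hence (1) yields $z\in D$. □

In Euclidean spaces, $F$ can be replaced by a nonpositive $C^\infty$ function which is negative on the same open set.

The following example shows that nonuniqueness of weights alone does not decide the matter.

**Example 2.5.** *Let $X_{\rm ad}=[-1,1]$, $\Gamma\equiv[-3,3]$, and $f_j(x,y)=(y-a_j(x))^2$.*

*For $k=3$ and $a\equiv(0,1,2)$, we have $E=[-1,1]\times[0,2]$ and $\Theta(x,y)=\{z\in\Delta^3\mid z_2+2z_3=y\}$. These sets are segments for $0<y<2$ and depend continuously on $y\in[0,2]$. All points are safe.*

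*For $k=2$ and $a(x)=(-x,x)$, we have $\Phi(x,z)=\{x(z_2-z_1)\}$. Weights are unique except at the origin. With $F(x,y)=x^2-2y^2$, the point $(0,0,\frac12,\frac12)$ is a local minimizer of (BPP). It is artificial since $(x,x)\in E$ and $F(x,x)=-x^2$.*

## 3 On the absence of artificial local minimizers

We use the following result from [Asplund, 1963]: *every relative boundary point of an exposed face of a compact convex body in a Euclidean space is a limit of points lying in exposed faces of smaller dimension.* Here, an exposed face is the intersection of the body with a supporting hyperplane.

**Lemma 3.1.** *Let $(x,y)\in E_+$ and suppose that $\Theta(x,y)$ is no slice. Then there are $z\in\Theta(x,y)\cap\Delta^k_+$, $y'\in\Phi(x,z)$, and $y_l\to y'$ with $(x,y_l)\in E_+$ and $\dim\Theta(x,y_l)<\dim\Theta(x,y)$.*

*Proof.* Set $C:=\Theta(x,y)$. Join a point of $\operatorname{ri}C$ to a point of $(\Delta^k\cap\operatorname{aff}C)\setminus C$. This segment leaves $C$ at a relative boundary point $z$ of $C$, and $z\in\Delta^k_+$.

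Choose $\mu<\min_{w\in\Delta^k}\varphi(x,w)$. Since $\varphi(x,\cdot)$ is concave and continuous,

$$K:=\{(w,s)\in\Delta^k\times\mathbb R\mid\mu\le s\le\varphi(x,w)\}$$

is a compact convex body in $\operatorname{aff}\Delta^k\times\mathbb R$. The hyperplane $s=w\cdot f(x,y)$ exposes the graph of $\varphi(x,\cdot)$ over $C$, which is an affine copy of $C$. By Asplund's theorem, $(z,\varphi(x,z))$ is a limit of points $(z_l,s_l)$ lying in exposed faces $K_l$ with $\dim K_l<\dim C$.

For large $l$, we have $z_l\in\Delta^k_+$ and $s_l>\mu$. Then $s_l=\varphi(x,z_l)$, and the hyperplane exposing $K_l$ has the form $s=w\cdot v_l$, where $v_l\in\mathbb R^k$ satisfies

$$w\cdot v_l\ge\varphi(x,w)\quad\text{for all }w\in\Delta^k,\qquad z_l\cdot v_l=\varphi(x,z_l).\tag{2}$$

The set $f(x,\Gamma(x))+\{v\in\mathbb R^k\mid v\ge0\}$ is convex, and it is closed by (A1) and (A2). It contains $v_l$, since otherwise strict separation would give $w\in\Delta^k$ violating (2). Thus $f(x,y_l)\le v_l$ holds for some $y_l\in\Gamma(x)$.

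The equality in (2) and $z_l\in\Delta^k_+$ force $f(x,y_l)=v_l$ and $y_l\in\Phi(x,z_l)$. Consequently, $K_l$ is an affine copy of $\Theta(x,y_l)$. By Lemma 2.2 (ii), a subsequence of $\{y_l\}$ converges to some $y'\in\Phi(x,z)$. □

Next, we show that lower semicontinuity of the dimension already forces a rigid structure.

**Lemma 3.2.** *Let $O=E_+$, or let $\Phi$ be single-valued and $O$ be relatively open in $E_+$. Assume that the restriction of $\dim\Theta$ to $O$ is lower semicontinuous, and set*

$$W:=\{(x,z)\in X_{\rm ad}\times\Delta^k_+\mid\{x\}\times\Phi(x,z)\subset O\}.$$

*Then $W$ is relatively open in $X_{\rm ad}\times\Delta^k_+$, and the following hold.*

*(i) For $(x,z)\in W$, the set $C(x,z):=\Theta(x,y)$ does not depend on the choice of $y\in\Phi(x,z)$.*

*(ii) This set is a slice. Thus $C(x,z)=\Delta^k\cap(z+L(x,z))$, where $L(x,z)\subset H$ is the subspace parallel to $\operatorname{aff}C(x,z)$.*

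*(iii) The orthogonal projector onto $L(x,z)$ depends continuously on $(x,z)\in W$. In particular, $\dim C$ is locally constant on $W$.*

*Proof.* If $O=E_+$, then $W=X_{\rm ad}\times\Delta^k_+$. In the other case, openness follows from Lemma 2.2 (ii). In both cases,

$$(x,y)\in O,\quad z\in\Theta(x,y)\cap\Delta^k_+\quad\Longrightarrow\quad(x,z)\in W.\tag{3}$$

(i) Let $y,y'\in\Phi(x,z)$ and $y_t:=(1-t)y+ty'$ for $t\in(0,1)$. Then $(x,y_t)\in O$, and Lemma 2.2 (iv) gives $\Theta(x,y_t)\subset\Theta(x,y)\cap\Theta(x,y')$. For small $t$, we have $\dim\Theta(x,y_t)\ge\dim\Theta(x,y)$. Hence the intersection has the same affine hull as $\Theta(x,y)$.

The linear function $w\mapsto w\cdot(f(x,y)-f(x,y'))$ vanishes on the intersection, and therefore on $\Theta(x,y)$. This means $\Theta(x,y)\subset\Theta(x,y')$. The converse inclusion follows by symmetry.

(ii) Suppose that $C(x,z)=\Theta(x,y)$ is no slice. Lemma 3.1 provides $z'\in\Theta(x,y)\cap\Delta^k_+$, $y'\in\Phi(x,z')$, and $(x,y_l)\to(x,y')$ in $E_+$ with $\dim\Theta(x,y_l)<\dim\Theta(x,y)$. By (3) and (i), we have $(x,y')\in O$ and $\Theta(x,y')=\Theta(x,y)$. This contradicts lower semicontinuity at $(x,y')$.

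(iii) Let $(x_l,z_l)\to(x,z)$ in $W$ and $y_l\in\Phi(x_l,z_l)$. Along a subsequence, $y_l\to y\in\Phi(x,z)$, the spaces $L(x_l,z_l)$ have a common dimension $s$, and their projectors $Q_l$ converge to the projector onto an $s$-dimensional subspace $L'\subset H$.

Take $h\in L'$ with $z+h\in\Delta^k_+$. By (ii), $z_l+Q_lh\in\Theta(x_l,y_l)$ holds for large $l$. Passing to the limit gives $z+h\in C(x,z)$. Hence $L'\subset L(x,z)$. Lower semicontinuity gives $s\ge\dim L(x,z)$, so $L'=L(x,z)$. As the original sequence was arbitrary, the claim follows. □

**Theorem 3.3.** *Let $X_{\rm ad}$ be connected and suppose that no point of $E_+$ is deceptive. Then there is $r\in\{0,\dots,k-1\}$ such that $\Theta(e)$ is a slice of dimension $r$ for all $e\in E_+$.*

*Proof.* By Lemma 2.4, Lemma 3.2 applies with $O=E_+$. The locally constant function $\dim C$ is constant on the connected set $X_{\rm ad}\times\Delta^k_+$. □

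For the extreme values of $r$, the conclusion extends to all of $E$. Information at one point then determines what must happen everywhere.

**Theorem 3.4.** *Let $X_{\rm ad}$ be connected.*

1. *Suppose that $\Theta(\hat e)$ is a singleton for some $\hat e\in E_+$. Then all points of $E$ are safe if and only if $\Theta(e)$ is a singleton for all $e\in E$.*
2. *Suppose that $\dim\Theta(\hat e)=k-1$ for some $\hat e\in E$. Then all points of $E$ are safe if and only if $\Theta(e)=\Delta^k$ for all $e\in E$.*

*In both situations, either all points are safe or some point is deceptive.*

*Proof.* Both conditions are sufficient by Lemma 2.4. It remains to derive them when no point is deceptive. In that case, $\dim\Theta$ is lower semicontinuous on $E$, and Theorem 3.3 applies.

1. Here $r=0$. By lower semicontinuity, $\Theta$ is singleton-valued on the closure of $E_+$ in $E$. Suppose that $\dim\Theta\ge1$ somewhere. Among all triples $(x,y,z)$ with $\dim\Theta(x,y)\ge1$ and $z\in\Theta(x,y)$, choose one for which $\operatorname{supp}z$ has maximal cardinality. Lemma 2.2 (iii) provides $y'\in\Phi(x,z)$ with $\Theta(x,y')=\{z\}$.

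For small $t>0$, the point $y_t:=(1-t)y+ty'\in\Phi(x,z)$ satisfies $\dim\Theta(x,y_t)\ge1$. Let $w\in\Theta(x,y_t)$. Then $\frac12(w+z)\in\Theta(x,y_t)$, so maximality gives $\operatorname{supp}w\subset\operatorname{supp}z$. Lemma 2.2 (iv) now yields $w\in\Theta(x,y')=\{z\}$. This contradicts $\dim\Theta(x,y_t)\ge1$.

2. Every point with $\dim\Theta=k-1$ belongs to $E_+$. Hence $r=k-1$ and $\Theta\equiv\Delta^k$ on $E_+$. Given $(x,y)\in E$, choose $y'$ with $(x,y')\in E_+$. Since $y$ and $y'$ share a weight, $y_t:=(1-t)y+ty'$ lies in $\Psi_{\rm we}(x)$ for $t\in[0,1]$.

The set of all $t\in[0,1]$ with $\Theta(x,y_t)=\Delta^k$ contains $1$. It is closed because $\Theta$ has a closed graph, and relatively open because $\dim\Theta$ is lower semicontinuous. Thus it contains $0$. □

For connected $X_{\rm ad}$, this settles two standard classes. If $k=2$, one of the two situations always occurs. If $f(x,\cdot)$ is affine and $\Gamma(x)$ is a polytope for some $x$, then the weight sets of finitely many vertices cover $\Delta^k$, so the second situation occurs. For a linear follower, all points are therefore safe only if the objectives have the same minimizers for each $x$.

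We turn to the converse of Theorem 3.3 for arbitrary $r$. Lemma 3.2 controls the slices passing near a given positive weight. However, a point close to $\bar e$ might have all its weights near the boundary of $\Delta^k$, where that lemma says nothing. We exclude this by a degree argument. A single-valued $\Phi$ is identified with a function.

**Lemma 3.5.** *Let $\Phi$ be single-valued on $X_{\rm ad}\times\Delta^k$, and let $O$ satisfy the assumptions of Lemma 3.2. Fix $\bar e=(\bar x,\bar y)\in O$, $\bar z\in\Theta(\bar e)\cap\Delta^k_+$, and $\rho>0$. Let $N$ be the orthogonal complement of $L(\bar x,\bar z)$ in $H$, and set*

$$B:=\{\bar z+h\mid h\in N,\ |h|\le\rho\}.$$

*Then $\Theta(e)\cap B\ne\varnothing$ holds for all $e\in E$ sufficiently close to $\bar e$.*

*Proof.* We may decrease $\rho$. By Lemma 3.2, we can thus assume that, for some neighborhood $V$ of $\bar x$ in $X_{\rm ad}$,

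$$V\times B\subset W,\qquad H=L(x,b)\oplus N\quad\text{for all }(x,b)\in V\times B.\tag{4}$$

Let $\Pi(x,b)\colon H\to N$ be the projection along $L(x,b)$. Then

$$G\colon V\times\Delta^k\times B\to N,\qquad G(x,w,b):=\Pi(x,b)(b-w),$$

is continuous. Since $C(x,b)$ is a slice and $\Phi$ is single-valued, we have

$$G(x,w,b)=0\iff w\in C(x,b)\iff\Phi(x,w)=\Phi(x,b).\tag{5}$$

This is valid for all $w\in\Delta^k$, including those with vanishing entries.

Suppose that $e_l=(x_l,y_l)\to\bar e$ in $E$ and $\Theta(e_l)\cap B=\varnothing$. Choose $w_l\in\Theta(e_l)$. Along a subsequence, $w_l\to\bar w\in\Theta(\bar e)$. We claim that $G(x_l,w_l,\cdot)$ has a zero $b_l\in B$ for large $l$. Then (5) gives $\Phi(x_l,b_l)=y_l$, i.e. $b_l\in\Theta(e_l)$, a contradiction.

The claim is trivial for $N=\{0\}$. Otherwise, let $\partial B$ be the relative boundary of $B$. For $w\in\Theta(\bar e)$, a zero $b$ of $G(\bar x,w,\cdot)$ satisfies $\Phi(\bar x,b)=\bar y$ by (5). Hence $b\in\Theta(\bar e)\cap B=\{\bar z\}$, and there is no zero on $\partial B$.

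The map $G(\bar x,\bar z,\cdot)$ is $b\mapsto b-\bar z$, so its Brouwer degree at $0$ equals one. Moving $w$ along $[\bar z,\bar w]\subset\Theta(\bar e)$ and using homotopy invariance, see [Deimling, 1985, Chapter 1], we find that $G(\bar x,\bar w,\cdot)$ has degree one as well. Finally, $G(x_l,w_l,\cdot)\to G(\bar x,\bar w,\cdot)$ uniformly on $B$. For large $l$, the map $G(x_l,w_l,\cdot)$ therefore has degree one and possesses a zero. □

**Theorem 3.6.** *Let $\Phi$ be single-valued on $X_{\rm ad}\times\Delta^k$, and let $O$ be relatively open in $E_+$. The following are equivalent:*

*(a) all points of $O$ are safe,*

*(b) no point of $O$ is deceptive,*

*(c) the restriction of $\dim\Theta$ to $O$ is locally constant.*

*If, in addition, $X_{\rm ad}$ is connected, then all points of $E_+$ are safe if and only if $\dim\Theta$ is constant on $E_+$.*

*Proof.* Clearly, (a) implies (b). Each of (b) and (c) implies that the restriction of $\dim\Theta$ to $O$ is lower semicontinuous, in the first case by Lemma 2.4. We derive (a) and (c) from this property.

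Fix $\bar e=(\bar x,\bar y)\in O$ and $\bar z\in\Theta(\bar e)\cap\Delta^k_+$. Since $\rho$ is arbitrary in Lemma 3.5, we have $\operatorname{dist}(\bar z,\Theta(e))\to0$ as $e\to\bar e$ in $E$. Such weights $\bar z$ are dense in $\Theta(\bar e)$. Hence $\Theta$ is lower semicontinuous at $\bar e$, and Lemma 2.4 gives (a).

Moreover, for $e=(x,y)$ near $\bar e$, we have $\Theta(e)=C(x,b)$ for some $(x,b)$ near $(\bar x,\bar z)$. Lemma 3.2 (iii) gives (c).

The last assertion follows since $E_+$ is a continuous image of $X_{\rm ad}\times\Delta^k_+$ and is thus connected. □

Safety also restricts the shape of the efficient sets.

**Corollary 3.7.** *Let $X_{\rm ad}$ be connected, let $\Phi$ be single-valued on $X_{\rm ad}\times\Delta^k$, and let all points of $E_+$ be safe. With $r$ from Theorem 3.3, each set $E_+(x):=\{y\mid(x,y)\in E_+\}$ is a topological manifold of dimension $k-1-r$ without boundary. If $\mathcal Y=\mathbb R^m$ and one of these sets has an interior point, then $E_+(x)\subset\operatorname{int}\Gamma(x)$ holds for all $x\in X_{\rm ad}$.*

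*Proof.* Fix $(\bar x,\bar y)\in E_+$ and take $B$ as in (4). Then $C(\bar x,b)\cap B=\{b\}$ for all $b\in B$. Thus $\Phi(\bar x,\cdot)$ is continuous and injective on the compact ball $B$ of dimension $k-1-r$. It maps the center to $\bar y$, and its image is a neighborhood of $\bar y$ in $E_+(\bar x)$ by Lemma 3.5. This proves the first assertion. In the situation of the second, invariance of domain shows that $k-1-r=m$ and that every $E_+(x)$ is open in $\mathbb R^m$. □

The next two examples show that Theorem 3.6 fails without single-valuedness of $\Phi$, and that $E_+$ cannot be replaced by $E$.

**Example 3.8.** *Let $X_{\rm ad}$ be a singleton, $\Gamma=[-1,1]$, and $f(y)=(0,y^2)$. Then $\Theta(0)=\Delta^2$ and $\Theta(y)=\{(1,0)\}$ for $y\ne0$. The function $\dim\Theta$ is constant on $E_+=\{0\}$, but $0$ is deceptive by Lemma 2.4.*

**Example 3.9.** *Let $X_{\rm ad}=[0,1]$, let $\Gamma\subset\mathbb R^3$ be the convex hull of the curve $\gamma(s)=(s,s^2,s^3)$, $s\in[0,1]$, and set*

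$$f(x,y):=(y_3+xy_2,\ y_3-xy_2,\ -y_1).$$

*The derivative of $s\mapsto z\cdot f(x,\gamma(s))$ is*

$$p(s)=3(z_1+z_2)s^2+2x(z_1-z_2)s-z_3.$$

*This is a nonzero convex polynomial with $p(0)\le0$. Hence $\Phi(x,z)=\{\gamma(s^*)\}$, where $s^*$ is the largest $s\in[0,1]$ with $p(s)\le0$.*

*For $0<s<1$, the set $\Theta(x,\gamma(s))$ is the segment in $\Delta^3$ given by $p(s)=0$. Furthermore,*

$$\Theta(x,0)=\{z\in\Delta^3\mid z_3=0,\ x(z_1-z_2)\ge0\}.$$

*Thus $\dim\Theta\equiv1$ near the origin, which belongs to $E\setminus E_+$.*

*Let $F(x,y)=2y_1-x$. For $z$ near $(0,1,0)$, we have $p(x/2)\le0$, so $s^*\ge x/2$ and $F(x,\Phi(x,z))\ge0$. On the other hand, $(x,0)\in E$ and $F(x,0)=-x$. The origin is not safe.*

**Remark 3.10.** *Theorem 3.6 does not carry over to other implicit variables. For the problem of minimizing $\frac12(y-x)^2$ subject to $y\le0$ and $2y\le0$, the set of Lagrange multipliers is $\{\lambda\ge0\mid\lambda_1+2\lambda_2=\max\{x,0\}\}$. It depends continuously on $x$, so treating $\lambda$ as a variable creates no artificial local minimizers. Nevertheless, its dimension is not constant.*

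## 4 Artificial local minimizers for convex upper level objectives

The objective constructed in Lemma 2.4 is tailored to a sequence and is not convex. We now show that the slice property alone decides the question, at positive weights, for a natural class of convex objectives.

### 4.1 Compromise objectives

Let $X_{\rm ad}$ be a singleton and suppress $x$. This is the *simple* semivectorial problem of [Dempe and Mehlitz, 2018]. We call $F$ a *compromise objective* if $F=\sigma\circ f$ for a convex, componentwise nondecreasing function $\sigma\colon\mathbb R^k\to\mathbb R$. Such an $F$ is convex and continuous.

**Theorem 4.1.** *Let $X_{\rm ad}$ be a singleton, let $\Phi$ be single-valued on $\Delta^k_+$, and fix $\bar y\in E_+$.*

1. *Let $\Theta(\bar y)$ be a slice and $F$ a compromise objective. If $(\bar y,z)$ with $z\in\Delta^k_+$ is a local minimizer of (BPP), then $\bar y$ is a global minimizer of (SVBPP).*
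2. *If $\Theta(\bar y)$ is no slice, then there is a compromise objective for which $(\bar y,z)$ is an artificial local minimizer for every $z\in\operatorname{ri}\Theta(\bar y)$.*

*Proof.* Set $C:=\Theta(\bar y)$ and $\bar v:=f(\bar y)$.

1. Let $L$ be the subspace parallel to $\operatorname{aff}C$, and let $N$ be its orthogonal complement in $H$. Let $B\subset\Delta^k_+$ be a closed ball around $z$ in $z+N$. Fix $d\in\mathbb R^k$ with $w\cdot d=0$ for all $w\in C$.

For $t>0$, let $z_t$ maximize $w\mapsto\varphi(w)-w\cdot\bar v-t\,w\cdot d$ over $B$. Set $y_t:=\Phi(z_t)$ and $d_t:=f(y_t)-\bar v$. On $B$, the function $\varphi(w)-w\cdot\bar v$ is nonpositive and vanishes only at $z$. Hence $z_t\to z$ and $y_t\to\bar y$ as $t\downarrow0$. We claim that

$$d_t=td+o(t).\tag{6}$$

For $w,w+h\in\Delta^k_+$, we have

$$h\cdot f(\Phi(w+h))\le\varphi(w+h)-\varphi(w)\le h\cdot f(\Phi(w)).$$

By Lemma 2.2 (ii), $\varphi$ is thus differentiable on $\Delta^k_+$ along $H$, with derivative $h\mapsto h\cdot f(\Phi(w))$. For small $t$, optimality of $z_t$ gives $h\cdot(d_t-td)=0$ for all $h\in N$. Since $z_t\cdot d_t\le0$ and $z-z_t\in N$, it follows that

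$$0\le z\cdot d_t\le(z-z_t)\cdot d_t=t\,(z-z_t)\cdot d=o(t).$$

As $C$ is a slice, $z\pm h\in C$ holds for all small $h\in L$. Therefore $|h\cdot d_t|\le z\cdot d_t=o(t)$ for these $h$. The vector $d$ is orthogonal to $z$ and $L$, while $z$, $L$, and $N$ span $\mathbb R^k$. This proves (6).

The function $\sigma$ is locally Lipschitz, so local optimality of $(\bar y,z)$ and (6) yield $\sigma'(\bar v;d)\ge0$. Hence $\bar v$ minimizes $\sigma$ on $\bar v+(\operatorname{span}C)^\perp$, and there is a subgradient $w\in\partial\sigma(\bar v)\cap\operatorname{span}C$. Monotonicity of $\sigma$ gives $w\ge0$. Thus $w$ is a nonnegative multiple of an element of $\Delta^k\cap\operatorname{span}C=\Delta^k\cap\operatorname{aff}C=C$. For all $y\in\Gamma$, we conclude

$$F(y)\ge F(\bar y)+w\cdot(f(y)-\bar v)\ge F(\bar y).$$

2. Take a point of $(\Delta^k\cap\operatorname{aff}C)\setminus C$ and move it slightly towards $\operatorname{ri}C$. This gives $\hat w\in(\Delta^k_+\cap\operatorname{aff}C)\setminus C$. For $\hat y:=\Phi(\hat w)$, we have $\hat w\cdot(f(\hat y)-\bar v)<0$. Set

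$$\sigma(v):=\hat w\cdot(v-\bar v)+\varepsilon|v-\bar v|,$$

where $0<\varepsilon<\min_j\hat w_j$ is so small that $\sigma(f(\hat y))<0$. Then $F:=\sigma\circ f$ is a compromise objective with $F(\bar y)=0$.

Fix $z\in\operatorname{ri}C$ and $\tau\in(0,1)$ with $(1-\tau)z+\tau\hat w\in C$. Let $y\in\Phi(z')$ with $|z'-z|\le\tau\varepsilon$, and put $d:=f(y)-\bar v$. From $z'\cdot d\le0$, we get

$$0\le(1-\tau)\,z\cdot d+\tau\,\hat w\cdot d\le|z-z'|\,|d|+\tau\,\hat w\cdot d\le\tau F(y).$$

So $(\bar y,z)$ is a local minimizer of (BPP).

For $t\in(0,1)$, let $y_t$ minimize $z\cdot f$ over

$$\{y\in\Gamma\mid f(y)\le(1-t)\bar v+tf(\hat y)\}.$$

This set contains $(1-t)\bar y+t\hat y$, and the minimum is attained by (A1) and (A2). The point $y_t$ is weakly efficient, since a strictly dominating point would be feasible here with a smaller value. Moreover, $F(y_t)\le tF(\hat y)<0$.

Along a sequence $t\downarrow0$, we have $y_t\rightharpoonup y^*\in\Gamma$ with $f(y^*)\le\bar v$. Hence $y^*=\Phi(z)=\bar y$. Now (A2) gives $f(y_t)\to\bar v$, and (A3) gives $y_t\to\bar y$. Thus $\bar y$ is no local minimizer of (SVBPP). □

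The slice property is strictly weaker than safety. In the smooth, strongly convex problem from [Hamada et al., 2020, Example 3.4], restricted to a large ball, all weight sets are slices. One of them is a segment meeting $\Delta^3_+$, and all others are singletons. The corresponding point is deceptive, yet no compromise objective produces an artificial local minimizer with positive weights.

### 4.2 An example from bilevel optimal control

We revisit the follower from [Dempe and Mehlitz, 2018, Section 4.2] with fixed control bounds. Let $\Omega\subset\mathbb R^d$ be a bounded domain, $\mathcal D$ a Hilbert space, and $\mathtt S\colon L^2(\Omega)\to\mathcal D$ linear and continuous. Let $X_{\rm ad}\subset\mathbb R^n$ be nonempty and compact, and let $\mathtt T\colon\mathbb R^n\to\mathcal D$ be affine. Consider

$$\Bigl(\tfrac12\|\mathtt Su-\mathtt Tx\|_{\mathcal D}^2,\ \tfrac12\|u\|_{L^2(\Omega)}^2,\ \|u\|_{L^1(\Omega)}\Bigr)\to\text{“}\min_u\text{”},\qquad u_a\le u\le u_b\ \text{ a.e.},$$

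where $u_a,u_b\in L^2(\Omega)$ satisfy $u_a\le-\delta$ and $u_b\ge\delta$ for a constant $\delta>0$. Assumption 2.1 holds, and $\Phi$ is single-valued for positive weights.

We suppose that each function in the range of $\mathtt S^*$ is continuous on $\overline\Omega$ and vanishes on $\partial\Omega$. This covers Poisson's equation with homogeneous Dirichlet conditions on a Lipschitz domain for $d\le3$ and $\mathcal D=L^2(\Omega)$.

**Theorem 4.2.** *Under these assumptions, the following hold.*

1. *Every $(x,u)\in E$ with $u\ne0$ has a unique weight and is safe.*
2. *If $\mathtt S^*\mathtt Tx\ne0$, then $(x,0)$ is deceptive. If, in addition, $X_{\rm ad}=\{x\}$, then the zero control yields artificial local minimizers for some compromise objective.*

*Proof.* 1. Let $z\in\Theta(x,u)$. Since $u\ne0$, we have $z_1>0$. Set $\alpha:=z_2/z_1$, $\beta:=z_3/z_1$, and $q:=\mathtt S^*(\mathtt Tx-\mathtt Su)$. By the standard optimality condition, cf. [Stadler, 2009], for almost every $\omega$ the value $u(\omega)$ minimizes

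$$s\mapsto\tfrac\alpha2s^2+\beta|s|-q(\omega)s\quad\text{on }[u_a(\omega),u_b(\omega)].\tag{7}$$

In particular, $u=0$ a.e. on $\{|q|<\beta\}$ and $u\ne0$ a.e. on $\{|q|>\beta\}$. Let $M:=\max_{\overline\Omega}|q|$. As $\Omega$ is connected and $q$ vanishes on $\partial\Omega$, the preimage under $|q|$ of each nonempty open subinterval of $(0,M)$ has positive measure.

Let $(\alpha',\beta')$ belong to a second weight in $\Theta(x,u)$, where $\beta\le\beta'$ without loss of generality. From $u\ne0$, we get $\beta'\le M$. If $\beta<\beta'$, then $u$ would be both zero and nonzero a.e. on $\{\beta<|q|<\beta'\}$. Hence $\beta=\beta'$.

Suppose now that $\alpha\neq\alpha'$, say $\alpha<\alpha'$. Then $u=0$ a.e. on $\{|q|\le\beta\}$, so $M>\beta$. The set $\{\beta<|q|<\min\{M,\beta+\alpha'\delta\}\}$ has positive measure. On it, (7) for the second weight gives $|u|=(|q|-\beta)/\alpha'\in(0,\delta)$ a.e. The bounds are inactive there, so (7) for the first weight gives $\alpha|u|=|q|-\beta$. This forces $\alpha=\alpha'$, a contradiction. Thus the weight is unique, and Lemma 2.4 applies.

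2. The optimality condition at $u=0$ yields

$$\Theta(x,0)=\{z\in\Delta^3\mid z_3\ge z_1\|\mathtt S^*\mathtt Tx\|_{L^\infty(\Omega)}\}.$$

This set is two-dimensional and differs from $\Delta^3$, so it meets $\Delta^3_+$ and is no slice. Since $\Phi$ is single-valued for positive weights, Lemma 3.1 shows that $\dim\Theta$ is not lower semicontinuous at $(x,0)$. The claims follow from Lemma 2.4 and Theorem 4.1. □

## 5 Concluding remarks

Under Assumption 2.1 and for a connected upper level feasible set, weighted-sum scalarization preserves local minimizers for all objectives only if the weight sets of the properly efficient points are slices of one common dimension $r$. If the scalarized problems are uniquely solvable, constant dimension is also sufficient at these points. For $r=0$ and $r=k-1$, Theorem 3.4 gives a characterization on the whole feasible set without unique solvability.

For $0<r<k-1$, we have not characterized safety at points which are not properly efficient, nor for set-valued $\Phi$. Examples 3.8 and 3.9 indicate that such a characterization will need more information than the dimension of the weight sets.
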